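# Size and Data Requirements of Bisimilar MDP Abstractions: Exact Exponents for Generic Systems with Smooth Positive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a finite Markov decision process (MDP) must grow with the time horizon $T$ in order to stay $\varepsilon$-close to a stochastic control system with probability $1-\delta$. Closeness is measured along a step-by-step coupling with a common input, as it is for stochastic bisimulation functions (SBF). We consider systems on $[0,1]^n$ whose transition density is positive and twice continuously differentiable in the current state. Each such system has a *stability index* $p_*\in[1,\infty]$, the supremum of the moments in which it contracts under the best coupling and metric. Under an irreducibility condition, which is generic for finite input sets, the smallest finite MDP has $T^{n/p_*+o(1)}$ states for all small fixed $\varepsilon$ and $\delta$. The lower bound covers every finite MDP and every such coupling. For finite input sets and $C^\infty$ densities with known derivative bounds, we give an algorithm that builds and certifies an abstraction of this size from $T^{2/p_*+o(1)}$ independent transitions, without knowing $p_*$. This second exponent is optimal for every irreducible system that meets the derivative bounds with a margin.

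## 1. Introduction

A finite MDP can replace a stochastic control system in formal synthesis if their trajectories remain close over the horizon of the specification. Longer horizons call for finer abstractions, and the rate of this growth decides whether the method is affordable.

Two rates are classical. For Lipschitz transition densities, a grid of width $\eta$ has error of order $T\eta$, so order $T^n$ states suffice [2, 3]. Under mean-square incremental stability, quadratic bisimulation functions [4, 5] give an error of order $T\eta^2$, so order $T^{n/2}$ states suffice. Incremental stability in other moments is used in [6], and general couplings in [7].

Lavaei, Soudjani, Frazzoli and Zamani [1] learn an SBF from data by a scenario program, and propose to reach longer horizons by refining the grid. Their work leaves open when such a search can succeed, and how many states and samples it must then use. Recent data-driven methods have asymptotic convergence guarantees [8, 9]. Lower bounds on abstraction size were obtained in [10] for autonomous deterministic systems under an average distortion. We know of no matching upper and lower bounds in the horizon for stochastic bisimulation.

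The main contribution of this work is to show that one number, the stability index $p_*$, governs both size and data. For systems on a cube with smooth positive densities (Assumption 1), we prove the following.

- **Size.** For irreducible systems and small $\varepsilon,\delta$, the minimal number of states is $T^{n/p_*+o(1)}$ (Theorem 4.3). The two classical rates are thus points of a continuum, and uniform grids attain the optimal exponent.
- **Converse.** For irreducible systems, abstractions with $O(T^\theta)$ states at all small precisions force contraction in every moment $1\le p<n/\theta$. This form of incremental stability is therefore necessary.
- **Data.** For finite input sets and known bounds on all derivatives, $T^{2/p_*+o(1)}$ independent transitions suffice to build and certify such an abstraction (Theorem 5.2). For irreducible systems that meet those bounds with a margin, no sound method has a smaller exponent (Theorem 5.3). This exponent has no factor $n$.

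The lower bounds concern step-by-step couplings with a common input. They do not bound the cost of computing a single satisfaction probability.

Several ideas come from other areas. Wasserstein contraction is the coarse Ricci curvature of Ollivier [11], and we use Kuwada's duality argument [12]. Power laws for the separation of nearby trajectories under a fixed common noise go back to Baxendale and Stroock [13]. Monmarché [14] studies $L^p$ contraction of diffusions along the synchronous coupling, with a spectral criterion in dimension one. Here all couplings must be handled at once, under control. To do so we construct an extremal norm in the spirit of Barabanov [15], and show that neutral growth cannot persist over an interval of moments. Proofs are given in the Appendix.

## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notation

We write $X=[0,1]^n$, and $|\cdot|$ for the Euclidean norm. The $p$-Wasserstein distance for a metric $d$ is $W_p^d$, and $W_p$ is the Euclidean one. For $1<p<\infty$, the conjugate exponent is $q$. We set $1/\infty=0$.

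Positive constants $c,C$ may change from line to line. They may depend on the system, on the exponents in use and on the prior bounds of Section 5, but never on $\varepsilon,\delta,T$ or the confidence parameter $\beta$.

The *grid of width* $\eta$, with $1/\eta$ an integer, partitions $X$ into cubes of side $\eta$. The map $\Pi$ sends a point to the center of its cube.

### 2.2. Preliminaries

For a Lipschitz function $g$ on $X$ with mean $\bar g$, the Sobolev–Poincaré inequality gives

$$\int|g-\bar g|\le C_n\int|\nabla g|,\qquad \int |g|\le C_n s^{1/n}\int|\nabla g|\quad\text{if }\operatorname{vol}\{g\ne0\}\le s\le\tfrac12. \tag{2.1}$$

We also use Kantorovich duality and the Borel selection of optimal couplings [16, Theorem 5.10 and Corollary 5.22].

### 2.3. Discrete-Time Stochastic Control Systems

A discrete-time stochastic control system (dt-SCS) $\Psi$ evolves by $x_{k+1}=f(x_k,u_k,\varsigma_k)$ from a fixed initial state $a\in X$, with i.i.d. noise $\varsigma_k$. Let $\mu_{x,u}$ be the law of $f(x,u,\varsigma_k)$, and put $P_ug(x)=\int g\,d\mu_{x,u}$. The following assumption is in force throughout.

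**Assumption 1.** The input set $U$ is a compact subset of a Euclidean space, for example a finite set. Each $\mu_{x,u}$ is a probability measure on $X$ with a positive density $t(x,u,\cdot)$. The function $t$ and its $x$-derivatives of order at most two are continuous on $X\times U\times X$.

Fix $0<m<1<M$ and $L>0$ such that $m\le t\le M$, $|\nabla_xt|\le L$, and $\nabla_xt$ is $L$-Lipschitz in $x$.

### 2.4. Finite Markov Decision Processes

A finite MDP $\hat\Psi=(\hat X,U,\hat{\mathsf T},h,\hat a)$ has a finite state set $\hat X$, Borel transition probabilities $\hat{\mathsf T}(\cdot\,|\,\hat x,u)$, an output map $h:\hat X\to X$ and an initial state $\hat a$. It need not come from a partition.

A *coupling* of $\Psi$ and $\hat\Psi$ is a sequence of Borel kernels $\Gamma_k$. Given the history $H_k=(x_0,\hat x_0,u_0,\dots,x_k,\hat x_k)$ and the input $u_k$, the kernel $\Gamma_k$ prescribes a law for $(x_{k+1},\hat x_{k+1})$ with marginals $\mu_{x_k,u_k}$ and $\hat{\mathsf T}(\cdot\,|\,\hat x_k,u_k)$. A *policy* selects $u_k$ from $H_k$ and private randomness.

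**Definition 2.1.** The finite MDP $\hat\Psi$ is an *$(\varepsilon,\delta,T)$-abstraction* of $\Psi$ if there is a coupling such that, under every policy,

$$\mathbb P\Big\{\max_{0\le k\le T}|x_k-h(\hat x_k)|>\varepsilon\Big\}\le\delta .$$

Here $\varepsilon,\delta\in(0,1)$ and $T\ge1$. The least number of states of such an MDP is denoted by $K(\varepsilon,\delta,T)$.

## 3. Stochastic Bisimulation Functions and the Stability Index

**Definition 3.1.** A Borel function $\mathcal S$ on $X\times\hat X$ is an *SBF of order $p$* if there are $\alpha>0$, $\psi\ge0$ and a coupling such that

$$\alpha|x-h(\hat x)|^p\le\mathcal S(x,\hat x),\qquad \mathbb E[\mathcal S(x_{k+1},\hat x_{k+1})\,|\,H_k,u_k]\le\mathcal S(x_k,\hat x_k)+\psi$$

for all states, histories and inputs.

In that case $\mathcal S(x_k,\hat x_k)+\psi(T-k)$ is a nonnegative supermartingale up to time $T$. Hence Definition 2.1 holds whenever

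$$\frac{\mathcal S(a,\hat a)+\psi T}{\alpha\varepsilon^p}\le\delta. \tag{3.1}$$

The notion in [1] is the case $p=2$ with the common-noise coupling. Approximate probabilistic relations [7] with equal inputs also yield abstractions in the sense of Definition 2.1. A lower bound on $K$ therefore applies to all these certificates.

> **Problem 3.2.** Determine the growth of $K(\varepsilon,\delta,T)$ in $T$. When $\Psi$ is unknown, determine how many sampled transitions are needed to produce an $(\varepsilon,\delta,T)$-abstraction with confidence $1-\beta$.

**Definition 3.3.** For $p\in[1,\infty)$, the system $\Psi$ is *$p$-contractive* if there are $\lambda\in(0,1)$ and a metric $d$ on $X$, bi-Lipschitz equivalent to the Euclidean one, such that

$$W_p^d(\mu_{x,u},\mu_{x',u})\le\lambda\,d(x,x')\qquad\text{for all }x,x',u .$$

The *stability index* $p_*$ is the supremum of such $p$.

Thus $d^p$ is an incremental Lyapunov function for a freely chosen coupling. Since $W_p^d$ increases with $p$, the system is $p$-contractive for all $1\le p<p_*$.

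**Theorem 3.4.** *Under Assumption 1, $\Psi$ is $1$-contractive, so $p_*\in[1,\infty]$. If $\Psi$ is $p$-contractive, then a uniform grid with an SBF of order $p$ gives*

$$K(\varepsilon,\delta,T)\le C\varepsilon^{-n}(T/\delta)^{n/p}.$$

This is the usual sufficiency argument, carried out for a general moment and coupling. The next section proves its converse.

## 4. Minimal Size of Finite MDPs

### 4.1. Irreducible Systems

A system with an autonomous subsystem may need different resolutions in different directions. The next definition excludes this.

A *factor* of $\Psi$ is a set $\mathcal A\subset C^1(X)$ that is closed under every $P_u$ and under $(\chi_1,\dots,\chi_r)\mapsto\Phi(\chi_1,\dots,\chi_r)$ for all $r$ and $\Phi\in C^1(\mathbb R^r)$. A *predictor* is a function $x\mapsto\int t(x,u,y)\,\omega(dy)$, where $u\in U$ and $\omega$ is a finite signed measure.

**Definition 4.1.** The system $\Psi$ is *irreducible* if the following hold.

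- **(I1)** If a factor contains a nonconstant predictor, then the gradients of its members span $\mathbb R^n$ at some point.
- **(I2)** For every $x\in X$, $v\ne0$ and open ball $O\subset X$, there is $u$ such that $v\cdot\nabla_xt(x,u,\cdot)$ does not vanish identically on $O$.

Condition (I1) is automatic when $n=1$.

**Lemma 4.2.**

*(a) For finite $U$ and $2\le s\le\infty$, the irreducible systems contain a dense $G_\delta$ subset of the space of positive $C^s$ transition densities.*

*(b) Let $\mu_{x,u}$ be the Gaussian law $\mathcal N(f_0(x)+u,\sigma^2I)$ conditioned on $X$. Suppose that $U\subset\mathbb R^n$ has nonempty interior, $f_0\in C^2$, and $Df_0$ is everywhere invertible. Then $\Psi$ is irreducible, provided there is no nonempty proper set $I\subset\{1,\dots,n\}$ such that $(f_{0,i})_{i\in I}$ depends only on $(x_i)_{i\in I}$.*

### 4.2. The Exact Exponent

**Theorem 4.3.** *Let $\Psi$ satisfy Assumption 1 and be irreducible. There is $\varepsilon_0\in(0,1)$ such that, for all $\varepsilon\le\varepsilon_0$ and $\delta\le1/4$,*

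$$\lim_{T\to\infty}\frac{\log K(\varepsilon,\delta,T)}{\log T}=\frac n{p_*}.$$

*More precisely, for every finite $p>p_*$ there are $c,C$ such that, for these $\varepsilon$ and $\delta$,*

$$K(\varepsilon,\delta,T)\ge c\,(T/\delta)^{n/p}\qquad\text{whenever }T\ge C\log(1/\delta). \tag{4.1}$$

**Remark 4.4.** Adaptive partitions, memory in the abstract state and history-dependent couplings are all allowed in Definition 2.1. None of them improves the exponent of the uniform grid. In particular, if an irreducible system has $p_*<2$, then no choice of basis functions gives SBFs of order two with $(\mathcal S(a,\hat a)+\psi)/\alpha=O(\eta^2)$ on grids of width $\eta$.

### 4.3. Extremal Norms and Separation of Trajectories

To prove (4.1), we must turn the absence of a contracting metric into an instability that no coupling can suppress.

A *norm field* is a continuous function $F$ on $X\times\mathbb R^n$ such that each $F(x,\cdot)$ is a norm. Let $F^*(x,\cdot)$ be the dual norm. For $1<p<\infty$ define

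$$\mathcal B_pF(x,v)=\sup\Big\{v\cdot\nabla P_ug(x):\ u\in U,\ g\text{ Lipschitz},\ \int F^*(y,\nabla g(y))^q\,\mu_{x,u}(dy)\le1\Big\}.$$

We call such pairs $(u,g)$ *admissible* at $x$. Informally, $\mathcal B_pF(x,v)$ is the $L^p$ size that an infinitesimal offset $v$ has after one step, under the best coupling and the worst input. The operator is monotone and positively homogeneous in $F$, and

$$|v\cdot\nabla P_ug(x)|\le\mathcal B_pF(x,v)\,\|F^*(\nabla g)\|_{L^q(\mu_{x,u})}. \tag{4.2}$$

**Lemma 4.5.** *Let $1<p<\infty$.*

*(a) If $\mathcal B_pF\le\lambda F$ for a norm field $F$ and some $\lambda<1$, then $\Psi$ is $p$-contractive.*

*(b) If $\Psi$ is irreducible and not $p$-contractive, then $\mathcal B_pF=\lambda F$ for a norm field $F$ and some $\lambda\ge1$.*

Neutral growth in one moment forces strict growth in every higher moment.

**Lemma 4.6.** *If $F$ is a norm field, $\mathcal B_pF\ge F$ and $1<p<p'<\infty$, then $\mathcal B_{p'}F\ge\lambda F$ for some $\lambda>1$.*

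These lemmas give the instability we need. It is witnessed by finitely many test functions, which will also yield the lower bound on data.

**Theorem 4.7.** *Let $\Psi$ be irreducible with $p_*<\infty$. There is $\varepsilon_0\in(0,1)$ with the following property. For each finite $p>p_*$ there are constants $c,C$, a finite set $\mathcal G$ of polynomials, and a Borel rule selecting $u_k$ from $(x_0,x_0',\dots,x_k,x_k')$, such that the statement below holds.*

*Let $\Psi'$ be a dt-SCS on the same $X,U$ with $P'_ug=P_ug$ for all $g\in\mathcal G$ and $u\in U$. Let $(x_k,x_k')$ be adapted to a filtration in which the next states have conditional marginals $\mu_{x_k,u_k}$ and $\mu'_{x_k',u_k}$, with $u_k$ chosen by the rule. If $\mathbb E|x_0-x_0'|^p\ge\vartheta$ for some $\vartheta\in(0,1/2]$, then*

$$\mathbb P\big\{|x_k-x_k'|>2\varepsilon_0\text{ for some }k\le C\log(1/\vartheta)\big\}\ge c\,\vartheta .$$

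The same operator locates the index.

**Lemma 4.8.** *Let $\Psi$ be irreducible, $F$ a norm field and $1<p<\infty$. If $\mathcal B_pF\le F$, then $p\le p_*$. If $\mathcal B_pF\ge F$, then $p\ge p_*$.*

## 5. Data-Driven Construction of Finite MDPs

We now suppose that $t$ is unknown. A *sample* is an independent draw from $\mu_{x,u}$ at a pair $(x,u)$ of our choice. Unlike the scenario program of [1], our method never applies one noise realization at two different states.

**Assumption 2.** The set $U$ is finite. We know numbers $M_2\le M_3\le\cdots$ in $(0,\infty]$, with $M_2<\infty$. Whenever $M_s<\infty$, the density $t$ is $C^s$ in $(x,y)$ and its partial derivatives of order at most $s$ are bounded by $M_s$.

### 5.1. A Self-Certifying Algorithm

**Lemma 5.1.** *Let $M_s<\infty$ and $\beta\in(0,1)$. From $C\eta^{-2-2n/s}\log(2/(\eta\beta))$ samples one can compute numbers $\hat t(z,u,z')$ that, with probability at least $1-\eta\beta$, are within $\eta$ of $t(z,u,z')$ for all $u$ and all centers $z,z'$ of the grid of width $\eta$. Here $C$ depends only on $n,s,M_s$ and $|U|$.*

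**Algorithm.** For $j=1,2,\dots$, let $\eta=2^{-j}$ and let $\hat X$ be the set of grid centers, with $h$ the inclusion and $\hat a=\Pi(a)$.

1. Compute $\hat t$ by Lemma 5.1, using the $s\in\{2,\dots,j+1\}$ that needs the fewest samples.

2. Let $\mathcal P(z,u)$ be the set of probability vectors $r$ on $\hat X$ with
$$|r(z')-\eta^n\hat t(z,u,z')|\le(1+nM_2)\eta^{n+1}\quad\text{for all }z'.$$
If one of these sets is empty, go to the next stage. Otherwise choose $\hat{\mathsf T}(\cdot\,|\,z,u)\in\mathcal P(z,u)$.

3. If $|z-\hat z|>\varepsilon/2$, put $V_k(z,\hat z)=1$ for all $k\le T$. For the other pairs put $V_T(z,\hat z)=0$ and
$$V_k(z,\hat z)=\max_{u\in U}\ \max_{r\in\mathcal P(z,u)}\ \min_\pi\ \sum_{z',\hat z'}\pi(z',\hat z')V_{k+1}(z',\hat z'),$$
where $\pi$ ranges over joint laws with marginals $r$ and $\hat{\mathsf T}(\cdot\,|\,\hat z,u)$.

4. If $\sqrt n\,\eta\le\varepsilon$ and $V_0(\hat a,\hat a)\le\delta$, return $\hat\Psi$.

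Step 3 is a robust variant of the transport recursion for bisimulation metrics [17]. The inner minimum is convex in $r$, so finitely many linear programs compute it.

**Theorem 5.2.** *Under Assumptions 1 and 2, with probability at least $1-\beta$ the algorithm stops and returns an $(\varepsilon,\delta,T)$-abstraction of $\Psi$. On the same event, for every $p$ such that $\Psi$ is $p$-contractive and every $s$ with $M_s<\infty$, the number of states and the number $N$ of samples satisfy*

$$|\hat X|\le C\varepsilon^{-n}(T/\delta)^{n/p},\qquad N\le C\big(\varepsilon^{-1}(T/\delta)^{1/p}\big)^{2+2n/s}\log\frac{2T}{\varepsilon\delta\beta}.$$

*In particular, if all $M_s$ are finite and $\varepsilon,\delta,\beta$ are fixed, then $|\hat X|\le T^{n/p_*+o(1)}$ and $N\le T^{2/p_*+o(1)}$.*

The algorithm is given neither $p_*$ nor a template for the certificate.

### 5.2. A Matching Lower Bound on Data

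**Theorem 5.3.** *Let $\Psi$ satisfy Assumption 1 and be irreducible, and let $p_*<p<\infty$. There are a polynomial $b$ with zero mean and constants $c,C$ such that the following holds for $\varepsilon\le\varepsilon_0$, $\delta\le1/4$ and $T\ge C\log(1/\delta)$.*

*Let $\Psi'$ have density $t(x,u,y)+(\delta/T)^{1/p}b(y)$ and initial state $a$. Then no finite MDP is an $(\varepsilon,\delta,T)$-abstraction of both $\Psi$ and $\Psi'$.*

*Let $\beta<1/4$ and consider any algorithm, possibly adaptive and randomized. Suppose that on $\Psi$ it returns a valid abstraction within $N$ samples with probability at least $1-\beta$, and that on $\Psi'$ it returns an invalid one with probability at most $\beta$. Then*

$$N\ge c\,(T/\delta)^{2/p}\log\frac1{4\beta}.$$

**Remark 5.4.** Suppose that $\Psi$ meets the bounds $M_s$ with a positive margin independent of $s$. Since $b$ is a polynomial, $\Psi'$ then meets them for large $T$. Hence no algorithm that is sound under Assumptions 1 and 2 has a data exponent below $2/p_*$ on this particular system, however many states it uses.

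## 6. Case Study

Consider first a scalar system with a single input value, and put

$$w(x,y)=-\frac1{t(x,y)}\int_0^y\partial_xt(x,z)\,dz .$$

Integration by parts gives $(Pg)'(x)=\int w(x,y)g'(y)\,\mu_x(dy)$. For $F(x,v)=\phi(x)^{1/p}|v|$ with $\phi$ positive and continuous, Hölder duality gives

$$\mathcal B_pF(x,1)^p=\mathcal L_p\phi(x),\qquad \mathcal L_p\phi(x):=\int|w(x,y)|^p\phi(y)\,\mu_x(dy).$$

The index is therefore determined by a linear eigenvalue problem.

**A switch with positive feedback.** For a gain $\kappa>0$, let

$$t(x,y)=1+\tfrac12\,\xi\zeta,\qquad \xi=\tanh\big(\kappa(x-\tfrac12)\big),\quad \zeta=2y-1 .$$

This system is irreducible. Since $(1-\xi^2)(1-\zeta^2)\le(1-|\xi\zeta|)^2$,

$$0\le w(x,y)=\frac\kappa8\,\frac{(1-\xi^2)(1-\zeta^2)}{1+\xi\zeta/2}\le\frac\kappa8,$$

with $w(\frac12,\frac12)=\kappa/8$. The operator $\mathcal L_p$ is compact and strongly positive on $C[0,1]$. By the Krein–Rutman theorem, its spectral radius $r(p,\kappa)$ has a strictly positive eigenfunction $\phi$, to which Lemma 4.8 applies. If $w\ge w_0\ge0$ on a square $I\times I$, then integrating the eigenvalue equation over $I$ gives $r\ge w_0^p|I|/2$.

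- If $\kappa\le8$, then $r\le1$ for all $p$. Hence $p_*=\infty$ and $K=T^{o(1)}$.
- If $\kappa>8$, a small interval $I$ around $\frac12$ gives $r>1$ for large $p$. Hence $p_*<\infty$, and $K$ grows polynomially for small $\varepsilon,\delta$.
- For fixed $p>1$, the interval $I=[\frac12-\frac1\kappa,\frac12+\frac1\kappa]$ gives $r\ge c\kappa^{p-1}$, with $c$ independent of $\kappa\ge8$. Moreover $r$ is continuous in $\kappa$, because the kernels for nearby gains have ratio uniformly close to one. So some gain has $r(p,\kappa)=1$, and then $p_*=p$.

The size exponent thus takes every value in $[0,1)$ in this family. All its members have $t\ge\frac12$, so fast mixing does not prevent polynomial growth.

**Higher dimensions.** Take $n$ independent copies of the switch, and let $F(x,v)^p=\sum_i\phi(x_i)|v_i|^p$. Then $\mathcal B_pF=r(p,\kappa)^{1/p}F$. Hölder's inequality gives the upper bound, and test functions $\sum_ig_i(y_i)$ attain it.

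If the switch has index $p\in(1,\infty)$ and $1<p_1<p<p_2$, then Lemma 4.8 forces $r(p_1,\kappa)<1<r(p_2,\kappa)$. The corresponding strict inequalities for $\mathcal B_{p_1}$ and $\mathcal B_{p_2}$ survive small $C^2$ perturbations of $t$, because admissible functions with zero mean are bounded in $L^1$. By Lemmas 4.2(a) and 4.8, the indices of irreducible systems are dense in $[1,\infty)$ in every dimension.

**Irreducibility cannot be dropped.** Take the product of a switch of index $p\in(1,\infty)$ and a switch with $\kappa\le8$. The product of their abstractions has $T^{1/p+o(1)}$ states.

On the other hand, the product system has index at most $p$. Indeed, $p_2$-contractivity with $p_2>p$ would bound the separation probability of the first coordinates by $C|x-x'|^{p_2}$, contradicting Theorem 4.7. The size exponent of this system is therefore smaller than $2/p_*$.

## 7. Discussion

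For irreducible systems with smooth positive densities on a cube, the stability index gives the exact growth exponent $n/p_*$ of bisimilar finite MDPs. With finite inputs and known bounds on all derivatives, met with a margin, it also gives the exact data exponent $2/p_*$.

The constants depend on the system and may be large, and we make no claim about running time. The results do not cover vanishing densities, an absorbing exterior state, or interfaces that feed different inputs to the two systems. For reducible systems, a formula involving several indices remains to be found.

## 8. Appendix

For a norm field $F$, let $d_F(x,x')$ be the infimum of $\int F(\gamma,\dot\gamma)$ over polygonal paths from $x$ to $x'$ in $X$. This metric is bi-Lipschitz equivalent to the Euclidean one. The next lemma is Kuwada's argument [12] in the form we need.

**Lemma 8.1.** *Let $1<p<\infty$. Let $(\rho_s)_{s\in[0,1]}$ be bounded probability densities on $X$, continuous and piecewise $C^1$ in $s$ for the supremum norm. Suppose that*

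$$\Big|\int g\,\partial_s\rho_s\Big|\le\Lambda\|F^*(\nabla g)\|_{L^q(\rho_s)}$$

*for almost every $s$ and all Lipschitz $g$. Then $W_p^{d_F}(\rho_0,\rho_1)\le\Lambda$.*

**Proof.** For Lipschitz $g$ put

$$Q_s(y)=\min_z\Big\{g(z)+\frac{d_F(y,z)^p}{ps^{p-1}}\Big\}.$$

This function is locally Lipschitz on $(0,1]\times X$, and it tends uniformly to $g$ as $s\to0$.

At an interior point of differentiability, fix a minimizer $z$ and let $D=d_F(y,z)$. Using $z$ as a competitor at nearby points gives $\partial_sQ_s=-(D/s)^p/q$ and $F^*(\nabla Q_s)\le(D/s)^{p-1}$. Thus $\partial_sQ_s\le-F^*(\nabla Q_s)^q/q$ almost everywhere.

With $b_s=\|F^*(\nabla Q_s)\|_{L^q(\rho_s)}$, Young's inequality gives, for almost every $s$,

$$\frac d{ds}\int Q_s\rho_s\le\Lambda b_s-\frac{b_s^q}q\le\frac{\Lambda^p}p .$$

By Kantorovich duality, the supremum over $g$ of $\int Q_1\rho_1-\int g\rho_0$ equals $W_p^{d_F}(\rho_0,\rho_1)^p/p$. ∎

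**Proof of Theorem 3.4.** We use a truncated metric, as in [18]. Let $d(x,x')=\min\{L|x-x'|/(1-m),1\}$. Since $d\le1$, the distance $W_1^d(\mu_{x,u},\mu_{x',u})$ is at most the total variation distance. The latter is at most $\min\{L|x-x'|,1-m\}=(1-m)d(x,x')$. So $\Psi$ is $1$-contractive.

Now let $(d,\lambda)$ witness $p$-contractivity, scaled so that $|x-x'|\le d(x,x')\le A|x-x'|$. Suppose that $W_p(\nu,\mu_{x,u})+W_p(\nu',\mu_{x',u})\le e$. The triangle inequality and convexity give

$$W_p^d(\nu,\nu')^p\le(\lambda d(x,x')+Ae)^p\le d(x,x')^p+(1-\lambda)^{1-p}(Ae)^p. \tag{8.1}$$

On the grid of width $\eta$, take $\hat{\mathsf T}(\cdot\,|\,z,u)=\Pi_\#\mu_{z,u}$ and $\hat a=\Pi(a)$. By (8.1) with $e=\sqrt n\,\eta$, optimal couplings make $d^p$ an SBF of order $p$ with $\alpha=1$ and $\psi\le C\eta^p$. Then (3.1) holds for $\eta\le c\varepsilon(\delta/T)^{1/p}$. ∎

**Proof of Lemma 4.2.** (a) Fix $u_1\in U$. For an integer $R\ge1$, let $\mathcal O_R$ be the set of densities with the following property. For every predictor $\varphi$ with $|\omega|(X)\le R$ and $\max\varphi-\min\varphi\ge1$, every $x\in X$ and every unit vector $v$, there is $j\ge1$ with

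$$\int v\cdot\nabla_xt(x,u_1,y)\,\varphi(y)^j\,dy\ne0. \tag{8.2}$$

For a rational ball $O\subset X$, let $\mathcal O'_O$ be the set of densities for which (I2) holds on $O$ with $u=u_1$.

The complements of these sets are closed. This follows from compactness of the set of pairs $(x,v)$, and from weak-* compactness of bounded sets of measures, along which predictors converge uniformly.

A density lying in all the sets is irreducible, since a factor containing $\varphi$ contains every $P_{u_1}\varphi^j$. It remains to show that such densities are dense.

Approximate a given density by a polynomial density $t_0$ of degree at most $D\ge1$ in $x$. Let $\Theta$ be the set of triples $(\varphi,x,v)$, where $\varphi$ is a nonconstant polynomial of degree at most $D$, $x\in\mathbb R^n$ and $v\ne0$. This is an open subset of a Euclidean space. Fix $J>\dim\Theta$, and let $E$ be the space of polynomials of degree at most $DJ$ with zero mean.

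For $e\in E^n$, add $x\cdot e(y)$ to $t_0(x,u_1,y)$. All predictors still have degree at most $D$. The integrals (8.2) for $j\le J$ define a smooth map $E^n\times\Theta\to\mathbb R^J$. Its derivative in $e$ is onto, because $\varphi,\dots,\varphi^J$ are linearly independent modulo constants.

The zero set of this map is therefore a manifold of dimension less than $\dim E^n$, and its projection to $E^n$ is null. Any small $e$ outside this projection gives a positive density in every $\mathcal O_R$. For this density, $v\cdot\nabla_xt(x,u_1,\cdot)$ is a nonzero polynomial for all $x$ and $v\ne0$. So it also lies in every $\mathcal O'_O$.

(b) The function $v\cdot\nabla_xt(x,u,\cdot)$ is $t$ times a nonconstant affine function, so (I2) holds.

Suppose that a factor $\mathcal A$ violates (I1). Then the space $E(x)$ of vectors orthogonal to all $\nabla\chi(x)$, $\chi\in\mathcal A$, is nonzero for every $x$. Let $I\ne\emptyset$ be the set of coordinates on which some member of $\mathcal A$ depends. Let $H_\chi(\theta)$ be the mean of $\chi$ under $\mathcal N(\theta,\sigma^2I)$ conditioned on $X$. It is real analytic on $\mathbb R^n$.

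Take $v\in E(x)$ and $w=Df_0(x)v$. Since $P_u\chi\in\mathcal A$, the function $w\cdot\nabla H_\chi$ vanishes on $f_0(x)+U$, and hence everywhere. Therefore

$$H_\chi(\theta)=\lim_{s\to\infty}H_\chi(\theta+sw)=H_{\tilde\chi}(\theta),$$

where $\tilde\chi$ is $\chi$ with $y_i$ frozen at $1$ if $w_i>0$, and at $0$ if $w_i<0$. Uniqueness of the Laplace transform gives $\chi=\tilde\chi$. So $w_i=0$ for all $i\in I$.

Taking $v\neq0$ shows that $I$ is proper. Taking for $v$ the $j$-th basis vector, with $j\notin I$, shows that $\partial_jf_{0,i}\equiv0$ for $i\in I$. This contradicts the hypothesis. ∎

**Proof of Lemma 4.5.** (a) Parametrize a polygonal path $\gamma$ from $x$ to $x'$ with constant $F$-speed. By (4.2), Lemma 8.1 applies to $\rho_s=t(\gamma_s,u,\cdot)$, with $\Lambda$ equal to $\lambda$ times the length of $\gamma$. Taking the infimum over paths shows that $d_F$ is contracted.

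(b) Write $\|F\|=\max_{x,|v|=1}F(x,v)$.

*Step 1: approximate eigen-norms.* Suppose that $\|F\|\le1$. Then $|\nabla g|\le F^*(\nabla g)$, so by (2.1) every admissible $g$ with zero mean has $\int|g|\le C_n/m$. Hence $\mathcal B_pF(x,\cdot)$ is a seminorm, and $\|\mathcal B_pF\|\le C_0:=LC_n/m$.

A function admissible at $x$ becomes admissible at $x'$ after division by $1+L|x-x'|/m$. Since $\nabla_xt$ is Lipschitz in $x$, it follows that

$$|\mathcal B_pF(x,v)-\mathcal B_pF(x',v)|\le C|v||x-x'|, \tag{8.3}$$

with $C$ independent of $F$. By monotonicity and homogeneity, $\mathcal B_p$ is continuous at every norm field.

For $\tau\in(0,\frac12]$, consider the map

$$F\mapsto\frac{\mathcal B_pF+\tau|\cdot|}{\|\mathcal B_pF\|+\tau}.$$

It preserves the closed convex set of norm fields with $\tau|v|/(C_0+1)\le F(x,v)\le|v|$. Its image is relatively compact by (8.3). Schauder's theorem gives norm fields $F_\tau$ with

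$$\mathcal B_pF_\tau+\tau|\cdot|=\lambda_\tau F_\tau,\qquad\|F_\tau\|=1,\qquad\lambda_\tau\le C_0+1. \tag{8.4}$$

Part (a) forces $\lambda_\tau\ge1$, so the $F_\tau$ are equi-Lipschitz on $\{|v|=1\}$. Also $\|\mathcal B_pF_\tau\|\ge\frac12$. Hence there is a pair $(u_\tau,g_\tau)$, admissible for $F_\tau$ at some point, such that $g_\tau$ has zero mean and $\max|\nabla P_{u_\tau}g_\tau|\ge\frac14$.

Pass to a sequence $\tau\to0$ along which $F_\tau\to F$, $\lambda_\tau\to\lambda\ge1$, the inputs $u_\tau$ converge, and the measures $g_\tau\,dy$ converge weak-*. Then $P_{u_\tau}g_\tau$ converges in $C^1$ to a nonconstant predictor $\varphi$.

*Step 2: the limit is nondegenerate.* Let $\mathcal A$ consist of the $C^1$-limits, along this sequence, of functions $\chi_\tau\in C^1(X)$ with $\sup_{\tau,y}F_\tau^*(y,\nabla\chi_\tau(y))<\infty$. By (4.2) and (8.4), for every Lipschitz $g$ and every $u$,

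$$\sup_xF_\tau^*(x,\nabla P_ug(x))\le C\|F_\tau^*(\nabla g)\|_{L^q(dy)} .$$

So $\mathcal A$ contains $\varphi$ and is closed under each $P_u$. By the chain rule it is a factor. Moreover, each $\chi\in\mathcal A$ satisfies

$$|v\cdot\nabla\chi(x)|\le C_\chi F(x,v). \tag{8.5}$$

By (I1) and (8.5), $F(x,\cdot)$ is a norm for some $x$. Hence there is an open ball $O\subset X$ on which $F_\tau\ge c|\cdot|$ for all small $\tau$. It follows that $C_c^\infty(O)\subset\mathcal A$.

For any $x$ and $v\ne0$, condition (I2) gives $u$ and $g\in C_c^\infty(O)$ with $v\cdot\nabla P_ug(x)\ne0$. Then (8.5) gives $F(x,v)>0$. Thus $F$ is a norm field, and we may pass to the limit in (8.4). ∎

**Proof of Lemma 4.6.** Fix $(x,v)$ with $F(x,v)=1$, and let $b\in(\frac12,1)$. Choose an admissible pair $(u,g)$ with $J(g):=v\cdot\nabla P_ug(x)\ge b$. Write $\mu=\mu_{x,u}$ and $G=F^*(\nabla g)$.

For small $s>0$, choose a level $l$ with $\mu\{g>l\}\le s\le\mu\{g\ge l\}$. Put

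$$g_1=\min\{g,l\},\qquad g_2=(g-l)_+,\qquad e=\int_{\{g>l\}}G^q\,d\mu .$$

By (2.1) and Hölder's inequality,

$$J(g_2)\le L|v|\int g_2\le Cs^{1/n}\int_{\{g>l\}}G\,d\mu\le\sigma e^{1/q},\qquad\sigma:=Cs^{1/n+1/p}.$$

Here $C$ does not depend on $x,v,b,u$ or $g$. Take $s$ so small that $\sigma<\frac12$. Then $J(g_1)>0$, so $g_1$ is nonconstant and $e<1$. Hölder's inequality in $\mathbb R^2$ gives

$$J(g_1)\ge b-\sigma e^{1/q}\ge(b^p-\sigma^p)^{1/p}(1-e)^{1/q}.$$

The gradient of $g_1$ vanishes almost everywhere on $\{g\ge l\}$. Let $q'$ be conjugate to $p'$, and put $\theta=1/q'-1/q>0$. Then

$$\|F^*(\nabla g_1)\|_{L^{q'}(\mu)}\le(1-s)^\theta(1-e)^{1/q}.$$

Apply (4.2) with exponent $p'$ and let $b\to1$. This gives

$$\mathcal B_{p'}F(x,v)\ge(1-\sigma^p)^{1/p}(1-s)^{-\theta}.$$

Since $\sigma^p=O(s^{1+p/n})=o(s)$, the right side exceeds one for small $s$, uniformly in $(x,v)$. ∎

**Proof of Theorem 4.7.** Apply Lemma 4.5(b) at an exponent in $(p_*,p)$, and then Lemma 4.6. This gives a norm field $F$ with $\mathcal B_pF\ge\lambda F$ and $\lambda>1$. Steps 1–3 use only this inequality.

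*Step 1: finitely many witnesses.* Fix $\lambda_1\in(1,\lambda)$. Polynomials are dense in $W^{1,q}(X)$. So for each $(x,v)$ with $F(x,v)=1$, there are $u$ and a polynomial $g$ with

$$v\cdot\nabla P_ug(x)>\lambda_1F(x,v),\qquad\|F^*(\nabla g)\|_{L^q(\mu_{x,u})}<1. \tag{8.6}$$

These conditions are open in $(x,v)$, so finitely many pairs $(u,g)$ suffice. For $x\ne x'$, the rule takes the first pair satisfying (8.6) with $v=x'-x$, and applies its input. For $x=x'$ it applies a fixed input.

*Step 2: expansion under every coupling.* For small $\rho>0$ and large $A$, put

$$Z(y,y')=\begin{cases}F(y,y'-y)^p,&|y-y'|\le\rho,\\ A,&|y-y'|>\rho.\end{cases}$$

For each of our polynomials and all $y,y'\in X$,

$$g(y')-g(y)\le\big(F^*(y,\nabla g(y))+C\rho+CA^{-1/p}\big)Z(y,y')^{1/p}.$$

This follows from Taylor's formula when $|y-y'|\le\rho$, and from boundedness of $g$ otherwise. The constant $C$ does not depend on $\rho$ or $A$.

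Let $0<|x-x'|\le\rho$, let $(u,g)$ be the selected pair, and let $(y,y')$ have marginals $\mu_{x,u}$ and $\mu'_{x',u}$. Since $P'_ug=P_ug$, Taylor's formula and Hölder's inequality give

$$(\lambda_1-C\rho)F(x,x'-x)\le P_ug(x')-P_ug(x)=\mathbb E[g(y')-g(y)]\le(1+C\rho+CA^{-1/p})\big(\mathbb EZ(y,y')\big)^{1/p}.$$

Fix $\rho=\rho(p)<1$ small and $A$ large. Then, for some $\Lambda>1$,

$$\mathbb EZ(y,y')\ge\Lambda Z(x,x')\qquad\text{whenever }|x-x'|\le\rho,$$

and $c|y-y'|^p\le Z(y,y')\le A$ everywhere.

*Step 3: stopping.* Let $\tau$ be the first time at which $|x_k-x_k'|>\rho$. The process $\Lambda^{-k}Z(x_k,x_k')$, stopped at $\tau$, is a submartingale. Hence, for every $\ell$,

$$c\vartheta\le\mathbb EZ(x_0,x_0')\le A\,\mathbb P\{\tau\le\ell\}+A\Lambda^{-\ell}.$$

It follows that

$$\mathbb P\{\tau\le C\log(1/\vartheta)\}\ge c\vartheta. \tag{8.7}$$

*Step 4: a common threshold.* Put $p_0=p_*+1$ and $\varepsilon_0=\rho(p_0)/2$. At time $\tau$, switch to the rule for $p_0$. The distance then exceeds $\rho(p)$. By (8.7) for $p_0$, it exceeds $2\varepsilon_0$ within a bounded number of further steps, with conditional probability bounded below. Let $\mathcal G$ collect the polynomials of both rules. ∎

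**Proof of Lemma 4.8.** Suppose that $\mathcal B_pF\le F$ and $p>p_*$. By Lemmas 4.5 and 4.6, there is a norm field $F'$ with $\mathcal B_pF'\ge\lambda F'$ and $\lambda>1$. Scale it so that $\max F'/F=1$. Then $\lambda F'\le\mathcal B_pF'\le\mathcal B_pF\le F$, a contradiction.

Suppose next that $\mathcal B_pF\ge F$ and $p<p_1<p_2<p_*$. By Lemma 4.6 and (8.7), the rule separates two copies started at nearby points $x,x'$ by more than $\rho$ with probability at least $c|x-x'|^{p_1}$, under any coupling.

On the other hand, $p_2$-contractivity gives a coupling under which $d(x_k,x_k')^{p_2}$ is a supermartingale. This bounds the same probability by $C|x-x'|^{p_2}$. Letting $x'\to x$ gives a contradiction. ∎

**Proof of Theorem 4.3.** By Theorem 3.4, it suffices to prove (4.1), and we may assume $p_*<\infty$. Take $\varepsilon_0$ from Theorem 4.7, and apply that theorem with $\Psi'=\Psi$ and an exponent $p'\in(p_*,p)$.

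Let $\hat\Psi$ be an $(\varepsilon,\delta,T)$-abstraction with $K$ states and coupling $(\Gamma_k)$. We build a policy that works in consecutive time windows. All probabilities within a window are conditional on the past at its start.

*A private twin.* At the start of a window, the policy copies the history. After each step it observes $\hat x_{k+1}$. It then privately draws $x'_{k+1}$ from $\Gamma_k(H_k',u_k)$ conditioned on that value of $\hat x_{k+1}$, where $H_k'$ is the history of the copy.

The laws $\Gamma_k(H_k,u_k)$ and $\Gamma_k(H_k',u_k)$ have the same second marginal. So, given the full past, $x_{k+1}$ and $x'_{k+1}$ have laws $\mu_{x_k,u_k}$ and $\mu_{x_k',u_k}$. They are conditionally independent given $\hat x_{k+1}$.

*Few states create an offset.* In the first step of the window, apply a fixed input. Let $\nu_i$ be the law of the next concrete state, restricted to the event that the next abstract state is $i$. Its density is at most $M$. With $r=\frac12(2MK)^{-1/n}$, the two new states $y,y'$ satisfy

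$$\mathbb P\{|y-y'|\le r\}=\sum_{i:\,\nu_i(X)>0}\frac1{\nu_i(X)}\int\nu_i(B(y,r))\,\nu_i(dy)\le KM(2r)^n=\tfrac12 .$$

Thus $\mathbb E|y-y'|^{p'}\ge r^{p'}/2$.

*The offset is amplified.* Toss a fair coin, and apply the rule of Theorem 4.7 to $(x,x')$ or to $(x',x)$ accordingly. In a window of length $\ell=\lceil C\log(2K)\rceil$, the two copies separate by more than $2\varepsilon_0\geq2\varepsilon$ with probability at least $cK^{-p'/n}$.

When they do, one of them is farther than $\varepsilon$ from $h(\hat x_k)$. The coin makes the joint law symmetric in the two copies. So the real trajectory fails with at least half of that probability.

*Conclusion.* Repeating the construction in each window gives

$$1-\delta\le\exp\big(-cK^{-p'/n}\lfloor T/\ell\rfloor\big).$$

If $K>(T/\delta)^n$, then (4.1) holds. Otherwise $\ell\le C\log(T/\delta)$, and this is at most $T$ once the constant in the condition on $T$ is large. Then

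$$K^{p'/n}\ge\frac{cT}{\delta\log(T/\delta)}.$$

Since $p'<p$, this implies (4.1). ∎

**Proof of Lemma 5.1.** We use a standard kernel estimator of order $s$. For each $u$, draw $x$ uniformly and observe its successor $y$. The pair $(x,y)$ has density $t(\cdot,u,\cdot)$ on $[0,1]^{2n}$.

Let $k$ be a polynomial with $\int_{[0,1]^{2n}}kQ=Q(0)$ for all polynomials $Q$ of degree less than $s$. Extend it by zero outside the cube. For $\zeta=(z,z')$ and $b\le\frac12$, choose a diagonal sign matrix $R$ with $\zeta+bR[0,1]^{2n}\subset[0,1]^{2n}$. Let $\hat t(z,u,z')$ be the average of

$$b^{-2n}k\big(R((x,y)-\zeta)/b\big)$$

over $N$ samples.

By Taylor's formula the bias is at most $Cb^s$, which is at most $\eta/2$ for $b=c\eta^{1/s}$. The summands and their variances are bounded by $Cb^{-2n}$. By Bernstein's inequality, a deviation larger than $\eta/2$ has probability at most $2\exp(-cNb^{2n}\eta^2)$. A union bound over the $|U|\eta^{-2n}$ entries finishes the proof. ∎

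**Proof of Theorem 5.2.** With probability at least $1-\sum_j2^{-j}\beta=1-\beta$, the estimates are accurate at every stage. We work on this event. On a product of two cells, $t$ differs from its value at the centers by at most $nM_2\eta$. Therefore $\Pi_\#\mu_{x,u}\in\mathcal P(\Pi(x),u)$ for all $x$ and $u$.

*Validity.* At time $k$, take a joint law $\pi$ with marginals $\Pi_\#\mu_{x_k,u_k}$ and $\hat{\mathsf T}(\cdot\,|\,\hat x_k,u_k)$ that minimizes the mean of $V_{k+1}$. Draw $(\Pi(x_{k+1}),\hat x_{k+1})$ from $\pi$. Then draw $x_{k+1}$ from $\mu_{x_k,u_k}$ conditioned on its cell.

Under every policy, $V_k(\Pi(x_k),\hat x_k)$ is a supermartingale until the first time that $|\Pi(x_k)-\hat x_k|>\varepsilon/2$. If the algorithm stops, this happens by time $T$ with probability at most $V_0(\hat a,\hat a)\le\delta$. Since $|x-\Pi(x)|\le\sqrt n\,\eta/2\le\varepsilon/2$, the returned MDP is a valid abstraction.

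*Termination.* Let $\Psi$ be $p$-contractive, with $d$ as in (8.1). Take $r\in\mathcal P(z,u)$, and let $\rho_1$ be the piecewise constant density with cell masses $r$. It differs from $\rho_0=t(z,u,\cdot)$ by at most $C\eta$.

For small $\eta$, the linear interpolation $\rho_s$ is at least $m/2$. For $p>1$, (2.1) then gives

$$\Big|\int g(\rho_1-\rho_0)\Big|\le C\eta\|\nabla g\|_{L^q(\rho_s)}.$$

Lemma 8.1 with the Euclidean norm yields $W_p(r,\mu_{z,u})\le C\eta$. This bound is trivial for the remaining values of $\eta$, and for $p=1$ it follows from $W_1\le W_2$.

By (8.1) and backward induction,

$$V_k(z,\hat z)\le(2/\varepsilon)^p\big(d(z,\hat z)^p+C(T-k)\eta^p\big).$$

The algorithm therefore stops no later than the first stage with $\eta\le c\varepsilon(\delta/T)^{1/p}$. This applies at least with $p=1$, so it always stops on our event. The bound on $|\hat X|=\eta^{-n}$ follows. Summing the sample sizes of Lemma 5.1 over the stages gives the bound on $N$. ∎

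**Proof of Theorem 5.3.** Apply Theorem 4.7 with an exponent $p'\in(p_*,p)$. Choose a polynomial $b$ with $\int b^2=1$ that is orthogonal in $L^2(X)$ to the constants and to $\mathcal G$. Put $\gamma=(\delta/T)^{1/p}$.

The condition on $T$ makes $\gamma$ small, so $t+\gamma b\ge m/2$ is a transition density. By the choice of $b$, we have $P'_ug=P_ug$ for all $g\in\mathcal G$.

*No common abstraction.* Suppose that $\hat\Psi$ is an abstraction of both systems. Glue the two couplings by drawing $x_{k+1}$ and $x'_{k+1}$ independently, given the past and $\hat x_{k+1}$. Any input rule based on the two trajectories is a policy for each coupling, because the other trajectory can be simulated privately. So the trajectories separate by more than $2\varepsilon$ up to time $T$ with probability at most $2\delta$.

Let a window start at $(x,x')$. If $|x-x'|>\gamma/(2L)$, start the rule of Theorem 4.7 at once. Otherwise, first apply any input $u$. The next states $y,y'$ satisfy

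$$\mathbb E[b(y')-b(y)]=\gamma+P_ub(x')-P_ub(x)\ge\gamma-L|x-x'|\ge\gamma/2 .$$

Since $b$ is Lipschitz, $\mathbb E|y-y'|^{p'}\ge c\gamma^{p'}$, and we start the rule from there.

In both cases, a window of length $\ell\le C\log(T/\delta)\le T$ produces a separation with conditional probability at least $c\gamma^{p'}$. Hence

$$4\delta\ge-\log(1-2\delta)\ge c\gamma^{p'}\lfloor T/\ell\rfloor\ge\frac{c\,\delta\,(T/\delta)^{1-p'/p}}{\log(T/\delta)}.$$

This is false once the constant in the condition on $T$ is large.

*Reduction to testing.* We finish with Le Cam's two-point method. Let $\mathcal E$ be the event that the algorithm returns, within $N$ samples, an abstraction valid for $\Psi$. Such an output is invalid for $\Psi'$. Thus $\mathbb P(\mathcal E^c)\le\beta$ and $\mathbb P'(\mathcal E)\le\beta$, where $\mathbb P,\mathbb P'$ are the laws of the run truncated at $N$ samples.

Each sample has Kullback–Leibler divergence at most $\int\gamma^2b^2/(t+\gamma b)\le2\gamma^2/m$. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb P')\le2N\gamma^2/m$. The Bretagnolle–Huber inequality [19, Lemma 2.6] gives

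$$2\beta\ge\mathbb P(\mathcal E^c)+\mathbb P'(\mathcal E)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}\ge\tfrac12e^{-2N\gamma^2/m}.$$

Therefore $N\ge\frac m2(T/\delta)^{2/p}\log\frac1{4\beta}$. ∎
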